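# The Limits of Rank Conditions for Posterior Propriety in Bivariate Gaussian Distributional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior propriety in structured additive distributional regression is usually established through sufficient conditions on ranks and hyperparameters. We study how far such conditions can be sharpened for bivariate normal responses with a predictor for each of the five parameters. The intercepts have flat priors, and the other effects have normal beta prime spike and slab priors with shape $a>1/2$. For almost every data set, the posterior is proper if and only if no parameter value makes the two vectors of standardised residuals equal up to sign. This yields a sharp sample size bound in which the dimensions of the mean and scale predictors add up. We then show that no simple condition can replace this criterion. For infinitely many $n$, there are designs with $n$ observations for which every rule based on the signs of finitely many rational polynomials in the responses needs degree $2^{n/8-2}$, even if it may err on a null set. Deciding impropriety is hard for the existential theory of the reals, even when the answer is constant near the observed data. It is NP-hard even when the answer is constant on a box of fixed width.

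## 1 Introduction

Structured additive distributional regression gives each parameter of the response distribution its own predictor. Some coefficients, usually at least the intercepts, receive flat priors, so the posterior need not exist. Since Markov chain Monte Carlo output may not reveal this (Hobert and Casella, 1996), analysts need conditions that can be checked from the design and the data. Klein et al. (2019), who introduced the normal beta prime spike and slab (NBPSS) prior for effect selection, give sufficient conditions in terms of ranks, residual sums of squares and shape parameters. We ask whether conditions of this kind can be made necessary and sufficient.

As an example, consider their analysis of childhood undernutrition in Nigeria. Two scores are modelled as bivariate normal, with additive predictors for both means, both log standard deviations and the correlation. Their Theorems 2 and 3 do not cover this model. Their condition (c.1) requires the density of some observation to be integrable over all predictors, but here the integral over the two means equals one, whatever the other three predictors are. We show that propriety in this model is a nonlinear question involving all mean and scale predictors together.

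Rank conditions go back to Hobert and Casella (1996) and Sun et al. (2001) for linear mixed models. Fahrmeir and Kneib (2009) extended them to structured additive regression, and Klein, Kneib and Lang (2015) and Klein and Kneib (2016) to distributional regression. For binary and count responses, Chen and Shao (2001) and Rao and Roy (2023) combine ranks with separation conditions that can be checked by linear programming. Bach and Klein (2024) derive further properties of the NBPSS prior.

The closest results for correlated responses assume a constant covariance matrix. Berger and Sun (2008) treat the bivariate normal model without covariates, and Griffiths et al. (2002) give sample size requirements for seemingly unrelated regressions. We know of no published criterion that allows covariates in the scales and the correlation, and of no published complexity lower bound for the problem.

We borrow from Fernández and Steel (1999) the idea of integrating the marginal likelihood over a set of responses. Our hardness proof starts from a problem of Abrahamsen et al. (2018) and passes from equations to strict inequalities by repeated squaring, as in Schaefer and Štefankovič (2017). The contributions are as follows.

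- We characterise propriety for almost every data set and every design. Flat priors are allowed on the intercepts and on further mean coefficients. The other effects may have NBPSS priors with $a>1/2$, and this restriction on $a$ cannot be relaxed.
- Let the two mean predictors have dimensions $p_1,p_2$, and let the scale predictors jointly have dimension $q$. Under the same priors, $n>p_1+p_2+q$ gives propriety almost everywhere. The bound cannot be lowered when $q\ge2$.
- We prove an unconditional exponential lower bound on the degree of exact criteria built from rational polynomials in the responses. It rules out conditions on minors of the data matrix and on residual sums of squares, however many are combined.
- We prove computational lower bounds for exact criteria of any form. They hold even for data at which the answer is insensitive to small perturbations.

Section 2 specifies the model. Section 3 gives the criterion and its consequences, Section 4 the lower bounds, and Section 5 concludes. Proofs are in the Appendix.

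## 2 Bivariate Gaussian Distributional Regression

Products, quotients and functions of vectors are taken elementwise. For a vector $u$ and a subspace $\mathcal S$, we write $u\mathcal S=\{us:s\in\mathcal S\}$. The Euclidean norm is $|\cdot|$, and "almost every" refers to Lebesgue measure.

### 2.1 Observation Model

The data are $y=(y_1,y_2)\in\mathbb R^n\times\mathbb R^n$. As in Klein, Kneib, Klasen and Lang (2015), the pairs $(y_{i1},y_{i2})$ are conditionally independent with

$$
\begin{pmatrix}y_{i1}\\y_{i2}\end{pmatrix}\sim \mathrm N\left(\begin{pmatrix}\mu_{i1}\\ \mu_{i2}\end{pmatrix},\begin{pmatrix}\sigma_{i1}^2&\rho_i\sigma_{i1}\sigma_{i2}\\ \rho_i\sigma_{i1}\sigma_{i2}&\sigma_{i2}^2\end{pmatrix}\right). \tag{M1}
$$

In mixed model representation, the predictors are

$$
\mu_k=U_k\alpha_k+V_k\beta_k,\qquad \log\sigma_k=\lambda_k\mathbf 1+W_k\gamma_k,\qquad k=1,2, \tag{M2}
$$

$$
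\rho=h(\xi\mathbf 1+W_3\gamma_3),\qquad h(x)=x/\sqrt{1+x^2}. \tag{M3}
$$

The matrices $V_k$ and $W_k$ collect any linear, non-linear, spatial or random effects, and may be empty. The response function $h$ is the one used by Klein et al. (2019).

### 2.2 Prior Specification

All coefficient vectors and intercepts in (M2) and (M3) are a priori independent. We use the following conditions.

**(a.1)** The priors of $\alpha_1,\alpha_2,\lambda_1,\lambda_2,\xi$ are flat. Each $U_k$ has full column rank and contains the column $\mathbf 1$.

**(a.2)** The vectors $\beta_1,\beta_2,\gamma_1,\gamma_2,\gamma_3$ have probability densities that are bounded away from zero on compact sets.

**(a.3)** These five vectors have finite first moments.

In suitable coordinates on its constraint space, an effect with NBPSS prior has coefficients $\tau\tilde\beta$. Here $\tilde\beta$ is standard normal, and the importance parameter $\tau$ follows a mixture of two scaled half-$t$ distributions with $2a$ degrees of freedom. The density of $\tau\tilde\beta$ is positive and radially decreasing, so independent NBPSS priors always satisfy (a.2). They satisfy (a.3) exactly when $a>1/2$, which includes the default $a=5$. The same holds for Gaussian effects with proper inverse gamma variances of shape $a$.

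Let $m(y)\in(0,\infty]$ be the integral of the likelihood with respect to the prior. The posterior is proper if $m(y)<\infty$.

### 2.3 Perfect Fits

Define the column spaces

$$
\mathcal M_k=\operatorname{col}(U_k,V_k),\qquad \mathcal S=\operatorname{col}(\mathbf 1,W_1,W_2),
$$

with dimensions $p_k$ and $q$. The space $\mathcal S$ consists of the possible values of $\log(\sigma_2/\sigma_1)$. A *perfect fit* of $y$ is a choice of $\mu_k\in\mathcal M_k$, $s\in\mathcal S$ and one common sign such that

$$
y_2-\mu_2=\pm e^{s}(y_1-\mu_1). \tag{1}
$$

Equivalently, the two vectors of standardised residuals agree up to sign. The fit is *regular* if

$$
\mathcal M_2+e^s\mathcal M_1+(y_2-\mu_2)\mathcal S=\mathbb R^n. \tag{2}
$$

We write $\mathcal D$ for the set of data that have a perfect fit, and $\overline{\mathcal D}$ for its closure.

## 3 Propriety of the Posterior Distribution

### 3.1 A Criterion for Almost All Data

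**Theorem 1.** *Consider model (M1)–(M3) under (a.1)–(a.3).*

1. *If an open set $B$ meets $\mathcal D$, then $\int_Bm(y)\,dy=\infty$. If a compact set $B$ is disjoint from $\overline{\mathcal D}$, then $\int_Bm(y)\,dy<\infty$.*
2. *If $y$ has a regular perfect fit, the posterior is improper. This part does not need (a.3).*
3. *For almost every $y$, the posterior is proper if and only if $y\notin\mathcal D$.*

See Appendix A.2 for the proof.

**Remark 1.** If the responses are recorded after rounding and $B$ is the rounding box, then $\int_Bm$ is the normalising constant of the posterior. Part 1 therefore applies directly to rounded data. Note also that the design $W_3$ of the correlation plays no part in the criterion.

### 3.2 Required Sample Size

Define

$$
r=\max_{s\in\mathcal S,\;u\in\mathbb R^n}\dim\left(\mathcal M_2+e^s\mathcal M_1+u\mathcal S\right)\le p_1+p_2+q .
$$

The relevant minors are analytic in $(s,u)$, so almost every $(s,u)$ attains the maximum.

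**Theorem 2.** *Consider model (M1)–(M3) under (a.1)–(a.3).*

1. *If $r<n$, and in particular if $n>p_1+p_2+q$, the posterior is proper for almost every $y$. If $r=n$, it is improper on a nonempty open set.*
2. *If $\mathcal M_1+\mathcal M_2+u\mathcal S=\mathbb R^n$ for some $u\in\mathcal M_1\cap\mathcal M_2$, the posterior is improper for every $y$.*
3. *Let $p_1,p_2\ge1$, $q\ge2$ and $\max(p_1,p_2,q)\le n\le p_1+p_2+q$. Then some design with these dimensions has $r=n$.*

See Appendix A.3 for the proof.

Suppose that the three spaces are in general position apart from their common constant vector. Their sum then has dimension $\min(n,p_1+p_2+q-2)$. By part 2 with $u=\mathbf 1$, the posterior is improper for all data when $n\le p_1+p_2+q-2$. By part 1, it is proper for almost all data when $n\ge p_1+p_2+q+1$.

**Remark 2.** The dimensions add up because of the flat prior on $\xi$. If $\xi$ has any proper prior, $n>\max(p_1,p_2)$ suffices for propriety almost everywhere. Likewise, the univariate model for $y_k$ alone has a proper posterior almost everywhere when $n>p_k$. Both facts are proved in Appendix A.2.

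### 3.3 Special Cases

- **Seemingly unrelated regressions.** With constant standard deviations, $r<n$ means $n\ge\dim(\mathcal M_1+\mathcal M_2)+2$. This is the kind of requirement on the combined design studied by Griffiths et al. (2002). It is unchanged when the correlation depends on covariates.

- **Undernutrition in Nigeria.** The reported predictors contain an intercept, 18 binary covariates, four splines with 22 basis functions each, and a regional effect. With $G$ regions, $p_1,p_2,q\le107+G$. Since $n=23{,}042$, Theorem 2 gives propriety of the NBPSS model for almost all responses for any $G\le7{,}000$.

- **Two visits per subject.** Suppose $N\ge2$ subjects are each measured twice. Both means contain a visit effect and subject effects, and at least one log standard deviation contains subject effects. Take $u$ to be the indicator of the second visit. The subject indicators and their products with $u$ span $\mathbb R^{2N}$. Hence the posterior is improper *for every data set and every number of subjects*. Each margin alone has a proper posterior almost everywhere, because $p_k=N+1<n$.

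- **Heavier tails.** Let $n=3$, and let the only covariate be $(0,0,1)'$ in the correlation predictor, with an NBPSS prior. Here $r=2$, so the posterior is proper almost everywhere if $a>1/2$. Appendix A.3 shows that it is improper almost everywhere if $a\le1/2$. The restriction on $a$ in Theorems 1 and 2 is therefore sharp.

## 4 Lower Bounds for Exact Conditions

A rank thus decides whether almost all data give a proper posterior. We now show that deciding whether the observed data do is much harder. It suffices to have covariates in two predictors:

$$
\mu_1=\alpha_1\mathbf 1,\quad \mu_2=\alpha_2\mathbf 1+V\beta,\quad \log\sigma_1=\lambda_1\mathbf 1-W\gamma,\quad \log\sigma_2=\lambda_2\mathbf 1,\quad \rho=h(\xi)\mathbf 1. \tag{M4}
$$

This section assumes only (a.1) and (a.2). For instance, every column of $V$ and $W$ may be a linear effect with an NBPSS prior and arbitrary hyperparameters. We call $y$ *stably proper* (*stably improper*) if the posterior is proper (improper) at every point of a neighbourhood of $y$.

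### 4.1 Polynomial Systems as Data Sets

Consider a system of polynomial equations in $t=(t_1,\dots,t_d)$,

$$
\sum_{i\in I_l}b_i\,t^{z_i}=c_l,\qquad l=1,\dots,E. \tag{3}
$$

The nonempty sets $I_l$ partition the terms $1,\dots,N$, the coefficients $b_i$ are nonzero, and $t^{z_i}=\prod_jt_j^{z_{ij}}$. A monomial may occur in several terms. We call the system *bounded* if one equation fixes $t_1+\dots+t_d$. A solution is *regular* if the Jacobian there has full row rank.

Let $i_l$ be the first index in $I_l$. Set $f_{i_l}=c_l/b_{i_l}$, and $f_i=0$ for all other indices. Let $X$ have the columns $b_{i_l}\mathbf e_i-b_i\mathbf e_{i_l}$ for $i\in I_l\setminus\{i_l\}$, where $\mathbf e_i$ is a unit vector. The linear map $A:v\mapsto(\sum_{i\in I_l}b_iv_i)_l$ then satisfies $Af=c$ and $\ker A=\operatorname{col}X$.

With $\beta=(\beta^\circ,\beta^*)$ and $\gamma=(\gamma_0,\gamma^\circ)$, the following table defines a design and a data set with $n=2N+4$ observations.

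| Observation | Response pair | Entry of $V\beta$ | Entry of $W\gamma$ |
|---|---|---|---|
| anchors 1 and 2 | $(0,0)$ and $(1,1)$ | $0$ | $0$ |
| anchors 3 and 4 | $(0,0)$ and $(1,2)$ | $0$ | $\gamma_0$ |
| term $i$ | $(1,f_i)$ | $(X\beta^\circ)_i$ | $z_i'\gamma^\circ$ |
| companion $i$ | $(0,0)$ | $\beta_i^*$ | $z_i'\gamma^\circ$ |

In a perfect fit, the anchors determine $\alpha_1$, $\alpha_2$ and $\lambda_2-\lambda_1$. The scale predictor produces the monomials in $t=\exp(\gamma^\circ)$, and the mean predictor imposes the linear relations between them. The companions exclude other sources of divergence.

**Proposition 3.** *If (3) has a regular solution with all $t_j>0$, this data set is stably improper. If (3) is bounded and has no solution with all $t_j\ge0$, the data set lies outside $\overline{\mathcal D}$ and is stably proper.*

See Appendix A.4 for the proof.

### 4.2 Degree of Algebraic Conditions

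For a fixed design, a *polynomial rule* declares the posterior proper or improper as a function of the signs of finitely many polynomials in $y$ with rational coefficients. The polynomials and the function may depend on the design and the hyperparameters in any way.

**Theorem 4.** *For every $L\ge1$, there is an integer design of the form (M4) with $n=8L+16$ observations and the following properties.*

1. *On a line along which only one response value varies, there are $2^L$ points that are alternately stably improper and stably proper.*
2. *Every polynomial rule that is correct for almost every $y$ uses a polynomial of degree at least $2^L=2^{n/8-2}$.*

See Appendix A.5 for the proof.

**Remark 3.** For an integer design, least squares residual sums of squares are rational polynomials of degree at most two in $y$. So are all minors of the matrix formed by the design and the two response columns. No combination of sign conditions on these quantities, over any subsets of observations and effects, can therefore be exact.

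### 4.3 Computational Complexity

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of polynomial equations and inequalities with integer coefficients has a real solution. It contains NP. Let IMPROPER be the problem of deciding whether $m(y)=\infty$ in model (M4), given rational $V$, $W$ and $y$.

**Theorem 5.**

1. *IMPROPER is $\exists\mathbb R$-hard, even if $y$ is promised to be stably proper or stably improper.*
2. *There is an absolute constant $\epsilon_1>0$ such that IMPROPER is NP-hard, even if all covariates lie in $\{-1,0,1\}$ and the answer is promised to be the same for all $y'$ with $|y'-y|_\infty<\epsilon_1$.*
3. *For every fixed integer $R\geq 2$, IMPROPER without a stability promise is $\exists\mathbb R$-hard on inputs with $n\ge R(p_1+p_2+q)$.*

See Appendix A.6 for the proof. Part 2 shows that the difficulty does not depend on recording the data with high precision. Part 3 shows that even in large samples, the exceptional null set in Theorem 2 cannot be recognised in polynomial time unless $\mathrm P=\exists\mathbb R$.

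**Remark 4.** For rational input, the question whether $y\in\mathcal D$ belongs to $\exists\mathbb R$. Indeed, after scaling the columns of $(\mathbf 1,W_1,W_2)$ to integers, the entries of $e^s$ are ratios of monomials in positive variables, and large powers can be formed by repeated squaring. The reduction in part 1 shows that this question is $\exists\mathbb R$-complete. The lower bound thus matches the complexity of the criterion in Theorem 1.

## 5 Summary and Discussion

Under (a.1)–(a.3), propriety in bivariate Gaussian distributional regression is governed, for almost all data, by whether the standardised residuals can be made to coincide up to sign. This gives a sharp condition on the design. It also explains why the conditions of Klein et al. (2019) cannot be completed to an equally simple characterisation for their whole model class: the perfect fit equations can encode arbitrary polynomial systems.

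Some limitations remain. An almost everywhere statement does not certify a particular data set with ties. Theorems 1 and 2 do not cover flat priors on covariate effects in the scale or correlation predictors. The lower bounds are worst case results in which the number of effects grows.

For applications, Remark 2 suggests a proper prior on the intercept of the correlation predictor. This reduces the sufficient sample size from $p_1+p_2+q+1$ to $\max(p_1,p_2)+1$, and it restores propriety almost everywhere in the two-visit design.

## Appendix A: Proofs

The constants $c,C>0$ may change from line to line. They may depend on the design, the priors and the fixed data $y$ or set $B$, but not on the variables of integration. Let $\theta$ collect all parameters in (M2), and let $\pi(\theta)$ be its prior density.

### A.1 Divergence at a Perfect Fit

**Lemma A.1.** *Assume (a.1) and (a.2). Fix $y$ and $\varsigma\in\{-1,1\}^n$. Put $u_k(\theta)=(y_k-\mu_k)/\sigma_k$ and $F=u_2-\varsigma u_1$. Suppose that $F(\theta_0)=0$, and that either $F$ has a surjective derivative at $\theta_0$ or $n\ge\dim\theta$. Then there are $c,x_0>0$ such that*

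$$
\int p(y\mid\theta,\rho=h(\eta))\,\pi(\theta)\,d\theta\ge c
$$

*whenever $x\ge x_0$ and $\varsigma_i\eta_i\in[x/2,2x]$ for all $i$. If $\varsigma=\pm\mathbf 1$, then $m(y)=\infty$.*

*Proof.* For large $x$, the set $\{\theta:|\theta-\theta_0|\le1,\ |F(\theta)|\le1/x\}$ has volume at least $cx^{-n}$. In the first case, this follows by using $F$ as part of a local coordinate system. In the second case, the set contains a ball of radius $c/x$, because $F$ is locally Lipschitz.

The density of observation $i$ is

$$
\frac{\sqrt{1+\eta_i^2}}{2\pi\sigma_{i1}\sigma_{i2}}\exp\left\{-\frac{(u_{i2}+\varsigma_iu_{i1})^2}{4(1+|\rho_i|)}-\frac{F_i^2}{4(1-|\rho_i|)}\right\}.
$$

For $x\ge1$ we have $1/(1-|\rho_i|)\le2(1+\eta_i^2)\le10x^2$. On the set above, the likelihood is therefore at least $cx^n$, and $\pi(\theta)\ge c$. This proves the inequality.

If $\varsigma=\pm\mathbf 1$, the inequality applies to $\xi=\pm x$ and all $|\gamma_3|\le1$ once $x$ is large. Integrating over $\gamma_3$ and $\xi$ gives $m(y)=\infty$. ∎

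### A.2 Proof of Theorem 1

**Part 2.** The linear map $\theta\mapsto(\mu_1,\mu_2,\log(\sigma_2/\sigma_1))$ is onto $\mathcal M_1\times\mathcal M_2\times\mathcal S$. For $\varsigma=\pm\mathbf 1$,

$$
\sigma_2F=y_2-\mu_2\mp e^s(y_1-\mu_1).
$$

At a zero of $F$, the derivative of the right side has the range displayed in (2). A regular fit therefore gives a zero with surjective derivative, and Lemma A.1 applies.

**Part 1, divergence.** Represent the responses as

$$
Y_k=\mu_k+\sigma_k\varepsilon_k,\qquad k=1,2,
$$

where the pairs $(\varepsilon_{i1},\varepsilon_{i2})$ are independent and standard bivariate normal with correlations $\rho_i$. By Tonelli's theorem, $\int_Bm$ is the prior integral of $P(Y\in B\mid\theta,\xi,\gamma_3)$.

Suppose a point of the open set $B$ has a perfect fit with parameter $\theta_0$ and standardised residuals $(u,\pm u)$. Then $Y\in B$ whenever $(\theta,\varepsilon_1,\varepsilon_2)$ is close enough to $(\theta_0,u,\pm u)$. As $\xi\to\pm\infty$, the vector $\varepsilon_2\mp\varepsilon_1$ tends to zero in probability, uniformly over $|\gamma_3|\le1$, while $\varepsilon_1$ remains standard normal. Hence $P(Y\in B\mid\theta,\xi,\gamma_3)\ge c$ for $\theta$ near $\theta_0$, $|\gamma_3|\le1$ and $\xi$ in a half-line. The integral diverges.

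**Part 1, convergence.** Let $B$ be nonempty, compact and disjoint from $\overline{\mathcal D}$. Put $\delta=\operatorname{dist}(B,\mathcal D)>0$ and $R=\max_B|y|$. Let $Q_k$ be the orthogonal projection onto $\mathcal M_k^\perp$.

*Step 1: two geometric facts.* For $\mu_1\in\mathcal M_1$ and $\kappa>0$, the point $(\mu_1+\kappa y_2,y_2)$ lies in $\mathcal D$. Letting $\kappa\to0$ gives $\mathcal M_1\times\mathbb R^n\subset\overline{\mathcal D}$. The same argument applies to the other margin, so

$$
|Q_ky_k|\ge\delta\qquad\text{for all }y\in B,\ k=1,2. \tag{4}
$$

Moreover, $\dim\mathcal M_2^\perp\ge2$. Dimension zero contradicts (4). In dimension one, every $y$ with $Q_2y_1\ne0$ and $Q_2y_2\ne0$ satisfies $y_2-\kappa y_1\in\mathcal M_2$ for some $\kappa\neq0$. Then $\mathcal D$ would be dense, contradicting $\delta>0$.

*Step 2: the flat mean and scale parameters.* Fix $\beta_k,\gamma_k,\varepsilon_k$, and let $J$ be the Lebesgue measure of

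$$
\{(\alpha_1,\alpha_2,\lambda_1,\lambda_2):Y\in B\}.
$$

Then $\int_Bm=\int E_\xi(J)\,d\xi$, where the expectation is over the coefficients with proper priors and over the errors. By (4), $Y\in B$ implies

$$
\delta\le e^{\lambda_k}\left|Q_k(e^{W_k\gamma_k}\varepsilon_k)\right|\le R.
$$

This confines $\lambda_k$ to an interval of length $\log(R/\delta)$. Given $\lambda_k$, the inequality $|Y_k|\le R$ confines $\alpha_k$ to a set of volume at most $C$, since $U_k$ has full column rank. Hence

$$
J\le C. \tag{5}
$$

*Step 3: consequences of $J>0$.* Condition on all $\beta_k$ and $\gamma_k$, and let

$$
|\xi|\ge\xi_0:=1+2|W_3\gamma_3|_\infty .
$$

Put $g=W_2\gamma_2$ and $\Delta=\varepsilon_2-\operatorname{sign}(\xi)\varepsilon_1$. Among the indices $i$ with $Q_2\mathbf e_i\ne0$, let $j$ maximise $g_i$. Set $T=\operatorname{diag}(e^{g_i-g_j})$.

Suppose $Y\in B$ for some $\alpha_k,\lambda_k$. The point $(Y_1,Y_2-\sigma_2\Delta)$ lies in $\mathcal D$, and $\mathcal D$ is invariant under adding elements of $\mathcal M_2$ to the second margin. Therefore $(Y_1,Y_2-Q_2(\sigma_2\Delta))\in\mathcal D$. It follows that

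$$
\delta\le|Q_2(\sigma_2\Delta)|\le e^{\lambda_2+g_j}|\Delta|.
$$

Let $H$ be the orthogonal projection onto $\operatorname{col}(U_2)^\perp$. Apply $H$ and $Q_2$ to

$$
Y_2=U_2\alpha_2+V_2\beta_2+e^{\lambda_2+g_j}T\varepsilon_2
$$

and use the preceding inequality. This gives

$$
|HT\varepsilon_2|\le(R+|V_2\beta_2|)\,|\Delta|/\delta,\qquad |Q_2T\varepsilon_2|\le R\,|\Delta|/\delta. \tag{6}
$$

These inequalities do not involve $\alpha_k$ or $\lambda_k$, and both hold whenever $J>0$.

*Step 4: the probability of (6).* All $\rho_i$ have the sign of $\xi$. Given $\Delta$, the coordinates of $\varepsilon_2$ are therefore independent normal variables with variances $(1+|\rho_i|)/2\ge1/2$.

For the first inequality, condition also on all coordinates of $\varepsilon_2$ except the $j$th. Since $|HT\mathbf e_j|=|H\mathbf e_j|\ge|Q_2\mathbf e_j|\ge c$, the inequality confines $\varepsilon_{j2}$ to an interval of length at most $C(1+|\beta_2|)|\Delta|$. Its conditional probability is at most $C(1+|\beta_2|)|\Delta|$.

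For the second inequality, project $T\varepsilon_2$ onto a fixed plane in $\mathcal M_2^\perp$, which exists by Step 1. The conditional covariance of the projection is at least $\tfrac12e^{-4|g|_\infty}I_2$, so its density is at most $Ce^{4|g|_\infty}$. The conditional probability is thus at most $Ce^{4|g|_\infty}|\Delta|^2$.

Finally, all correlation predictors have absolute value at least $|\xi|/2$, so

$$
E|\Delta|^2=2\sum_i(1-|\rho_i|)\le2\sum_i(1-\rho_i^2)\le8n/\xi^2 .
$$

Averaging over $\Delta$ and using (5), we obtain for $|\xi|\ge\xi_0$

$$
E_\xi(J\mid\beta,\gamma)\le C\min\left\{\frac{1+|\beta_2|}{|\xi|},\ \frac{e^{4|g|_\infty}}{\xi^2}\right\}.
$$

*Step 5: integration over $\xi$.* Use (5) for $|\xi|<\xi_0$. For the remaining $\xi$, use the first bound when $|\xi|\le e^{4|g|_\infty}$ and the second otherwise. Then

$$
\int E_\xi(J\mid\beta,\gamma)\,d\xi\le C\left\{1+|\gamma_3|+(1+|\beta_2|)|\gamma_2|\right\}.
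$$

The right side has finite expectation by independence and (a.3).

**Part 3.** The complement of $\overline{\mathcal D}$ is a countable union of compact sets, so $m<\infty$ almost everywhere on it by part 1.

The set $\mathcal D$ is the union of the images of the two smooth maps

$$
\Phi_\pm(y_1,\mu_1,\mu_2,s)=\left(y_1,\ \mu_2\pm e^s(y_1-\mu_1)\right).
$$

Their derivatives are surjective exactly at regular fits. By Sard's theorem, the points of $\mathcal D$ without a regular fit form a null set. By part 2, $m=\infty$ at all other points of $\mathcal D$.

It remains to show that $\overline{\mathcal D}\setminus\mathcal D$ is null. By (1), $\mathcal D$ is definable in the real field with exponentiation, which is o-minimal (Wilkie, 1996). In an o-minimal structure, every nonempty definable set satisfies $\dim(\overline{\mathcal D}\setminus\mathcal D)<\dim\mathcal D$ (van den Dries, 1998, Chapter 4, Theorem 1.8). Thus $\overline{\mathcal D}\setminus\mathcal D$ is a finite union of cells of dimension less than $2n$, and these are null. ∎

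**Proof of Remark 2.** Step 2 uses only (4). It therefore gives $J\le C$ for every compact subset $B$ of $\{y:Q_1y_1\ne0,\ Q_2y_2\ne0\}$. This open set has full measure if $n>\max(p_1,p_2)$, and a proper prior on $\xi$ gives $\int_Bm\le C$. The same argument applies to a single margin. ∎

### A.3 Proof of Theorem 2 and Sharpness of the Moment Condition

The set of data with a regular fit is open, because it is the image under $\Phi_\pm$ of the open sets on which these maps are submersions.

**Part 1.** If $r<n$, no fit is regular. Then $\mathcal D$ is null by Sard's theorem, and Theorem 1 applies. If $r=n$ is attained at $(s,u)$, then $y=(e^{-s}u,u)$ has a regular fit with $\mu_1=\mu_2=0$. All nearby data also have a regular fit.

**Part 2.** The point $y=0$ has the regular fit $\mu_1=\mu_2=-u$, $s=0$. The set of data with a regular fit is open and invariant under multiplication by positive scalars. Since it contains zero, it is all of $\mathbb R^{2n}$.

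**Part 3.** Take a covariate $x$ with $n$ distinct values. Let $\mathcal M_1,\mathcal M_2,\mathcal S$ consist of the polynomials in $x$ of degree below $p_1,p_2,q$, respectively. Choose $s=x$ and $u=e^{2x}$.

By repeated use of Rolle's theorem, a nontrivial combination $P_2(x)+e^xP_1(x)+e^{2x}P_3(x)$ with these degree bounds has fewer than $p_1+p_2+q$ real zeros. Evaluation at $p_1+p_2+q$ distinct points is thus bijective, and evaluation at $n\le p_1+p_2+q$ points is surjective. Hence $r=n$. ∎

**The example with $a\le1/2$.** For almost every $y$, the line through the first two response pairs has a finite slope $\kappa\ne0$. The equations

$$
\alpha_2-\kappa\alpha_1=y_{12}-\kappa y_{11},\qquad \alpha_2+\kappa\alpha_1=y_{32}+\kappa y_{31}
$$

have a solution. With $\sigma_2/\sigma_1=|\kappa|$, it is a zero of $F$ in Lemma A.1 for $\varsigma=\operatorname{sign}(\kappa)(1,1,-1)'$. The range of the derivative contains $\mathbf 1$, $\varsigma$ and $\varsigma(y_1-\alpha_1\mathbf 1)$. These span $\mathbb R^3$ because $y_{11}\ne y_{21}$.

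The lemma applies when $\xi=\operatorname{sign}(\kappa)x$ and $-\operatorname{sign}(\kappa)\gamma_3\in[2x,3x]$. For large $x$, the latter event has prior probability at least

$$
P(1\le\tilde\beta\le1.2)\,P(2x\le\tau\le2.5x)\ge cx^{-2a}.
$$

Therefore $m(y)\ge c\int_{x_0}^\infty x^{-2a}\,dx=\infty$. ∎

### A.4 Proof of Proposition 3

We first prove a pointwise version of the convergence statement for model (M4). It uses two conditions.

**(b.1)** The first two rows of $V$ and $W$ vanish, and $y_{11}\ne y_{21}$.

**(b.2)** For every $i$, there is an $i'$ with the same row of $W$ and $y_{i1}\ne y_{i'1}$.

Both hold for all data within maximum norm distance less than $1/2$ of a data set from Section 4.1.

**Lemma A.2.** *In model (M4), assume $n\ge3$, (a.1), (a.2), (b.1) and (b.2). If $y\notin\overline{\mathcal D}$, then $m(y)<\infty$.*

*Proof.* Put $w=e^{W\gamma}$, $v_1=w(y_1-\alpha_1\mathbf 1)$ and $v_2=y_2-\mu_2$. Under the model, the pairs $(v_{i1},v_{i2})$ are independent and centred normal with a common covariance matrix $\Sigma$. The Jacobian of this transformation is $\prod_iw_i$.

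Since $d\xi=(1-\rho^2)^{-3/2}d\rho$, a change of variables gives

$$
d\lambda_1\,d\lambda_2\,d\xi=\tfrac14(\det\Sigma)^{-3/2}\,d\Sigma .
$$

The inverse Wishart integral over $\Sigma$ is a constant times the Gram determinant of $(v_1,v_2)$ to the power $-n/2$. That determinant equals $|v_1|^2\Lambda^2$, where $\Lambda=\min_\kappa|v_2-\kappa v_1|$. Hence

$$
m(y)=C\,E\iint\Big(\prod_iw_i\Big)|v_1|^{-n}\Lambda^{-n}\,d\alpha_2\,d\alpha_1, \tag{7}
$$

with expectation over $\beta$ and $\gamma$.

Apply (b.2) at an index maximising $w_i$. This gives $|v_1|\ge c(\max_iw_i)(1+|\alpha_1|)$, and so

$$
\Big(\prod_iw_i\Big)|v_1|^{-n}\le C(1+|\alpha_1|)^{-n}.
$$

For every real $\kappa$, the point $(y_1,\mu_2+\kappa v_1)$ lies in $\overline{\mathcal D}$. Thus $\Lambda\ge\operatorname{dist}(y,\mathcal D)>0$. For the minimising $\kappa$, (b.1) gives

$$
|y_{i2}-\alpha_2-\kappa(y_{i1}-\alpha_1)|\le\Lambda,\qquad i=1,2.
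$$

Subtracting the two expressions shows $|\kappa|\le C\Lambda$, and then $|\alpha_2|\le C\Lambda(1+|\alpha_1|)$. Consequently

$$
\Lambda\ge c\left(1+\frac{|\alpha_2|}{1+|\alpha_1|}\right).
$$

All these bounds are uniform in $\beta$ and $\gamma$. Inserting them in (7) gives $m(y)\le C\int(1+|\alpha_1|)^{1-n}\,d\alpha_1<\infty$. ∎

**Lemma A.3.** *There are absolute constants $\epsilon_0,C_0>0$ with the following property. Let $y$ encode (3), and let $|y'-y|_\infty\le\epsilon\le\epsilon_0$. Then there is a system with the same monomials whose coefficients satisfy*

$$
|b_i'/b_i-1|\le C_0\epsilon,\qquad |c_l'-c_l|\le C_0\epsilon\sum_{i\in I_l}|b_i|,
$$

*such that $y'\in\mathcal D$ if and only if this system has a positive solution. If it has a regular positive solution, then $y'$ has a regular perfect fit.*

*Proof.* In model (M4), a perfect fit reads

$$
y_2'-\alpha_2\mathbf 1-V\beta=\kappa e^{W\gamma}(y_1'-\alpha_1\mathbf 1),\qquad\kappa\ne0 .
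$$

Consider the line through anchors 1 and 2 and the line through anchors 3 and 4. The four anchor equations say that these lines have slopes $\kappa$ and $\bar\kappa=\kappa e^{\gamma_0}$, and that both pass through $(\alpha_1,\alpha_2)$. For small $\epsilon_0$, the equations have a unique solution, and

$$
(\kappa,\bar\kappa,\alpha_1,\alpha_2)=(1,2,0,0)+O(\epsilon)
$$

with absolute constants.

The companion equations can always be solved for $\beta^*$. Now let $i$ index the term observations, and put $t=e^{\gamma^\circ}$. Since $\ker A=\operatorname{col}X$, the term equations can be solved for $\beta^\circ$ exactly when

$$
\sum_{i\in I_l}b_i\,\kappa(y'_{i1}-\alpha_1)\,t^{z_i}=\sum_{i\in I_l}b_i(y'_{i2}-\alpha_2),\qquad l=1,\dots,E.
$$

This is the required system, and the coefficient bounds follow from $Af=c$.

To check (2), let $u=y_2'-\mu_2$. The directions belonging to $\alpha_2$, $\alpha_1$, $\log\kappa$ and $\gamma_0$ restrict on the anchors to

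$$
(1,1,1,1),\quad(\kappa,\kappa,\bar\kappa,\bar\kappa),\quad(u_1,u_2,u_3,u_4),\quad(0,0,u_3,u_4).
$$

They span $\mathbb R^4$, because $\kappa\ne\bar\kappa$, $u_1\ne u_2$ and $u_3\ne u_4$. All other directions vanish on the anchors. Those belonging to $\beta^*$ are the unit vectors of the companions.

On the term observations, the directions belonging to $\beta^\circ$ span $\ker A$. Those belonging to $\gamma^\circ$ are mapped by $A$ to the columns of the Jacobian of the perturbed system with respect to $\log t$. If this Jacobian has full row rank, the two families together span $\mathbb R^N$. This proves (2). ∎

*Proof of Proposition 3.* A regular positive solution gives a regular fit by Lemma A.3 with $\epsilon=0$. The data with a regular fit form an open set, so part 2 of Theorem 1 gives stable impropriety.

Now let (3) be bounded, and suppose that $y^{(\nu)}\in\mathcal D$ converge to $y$. By Lemma A.3, there are positive solutions $t^{(\nu)}$ of systems whose coefficients converge to those of (3). The perturbed sum equation bounds the $t^{(\nu)}$, and any limit point is a nonnegative solution of (3). If there is no such solution, then $y\notin\overline{\mathcal D}$. Lemma A.2 then applies throughout a neighbourhood of $y$. ∎

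### A.5 Proof of Theorem 4

Encode the bounded system

$$
\begin{gathered}
t_0=x,\qquad t_l-4t_{l-1}+4t_{l-1}^2=0\quad(l=1,\dots,L),\\
t_L+v_1=\tfrac12,\qquad t_0+\dots+t_L+v_1+v_2=L+3.
\end{gathered}
$$

It has $N=4L+6$ terms, so $n=8L+16$. The design has integer entries and does not depend on $x$. One entry of the data $y(x)$ equals $x$, and all others are rational constants.

For $x=\sin^2\varphi$ with $0<\varphi<\pi/2$, the unique real solution has $t_l=\sin^2(2^l\varphi)$. The Jacobian is triangular with unit diagonal. If $0<t_L<1/2$, all variables are positive, because $t_l=0$ would force $t_L=0$. If $t_L>1/2$, then $v_1<0$. By Proposition 3, $y(x)$ is stably improper in the first case and stably proper in the second.

**Part 1.** Take $2^L\varphi=\pi/8+j\pi/2$ for $j=0,\dots,2^L-1$. The two cases alternate.

**Part 2.** The answer changes at $x^*=\sin^2(\pi/2^{L+2})$. Since $1-2x^*=\cos(2\pi/2^{L+2})$ generates the real subfield of the cyclotomic field of order $2^{L+2}$, the number $x^*$ has degree $2^L$ over $\mathbb Q$.

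Suppose a rule uses only nonzero rational polynomials $P_1,\dots,P_J$ of degree below $2^L$. Choose a rational vector $v$ such that none of them vanishes at $y(0)+v$. Then $P_j(y(x)+\epsilon v)$ is a nonzero polynomial in $(x,\epsilon)$. Write it as

$$
\epsilon^{k_j}\{\tilde P_j(x)+\epsilon R_j(x,\epsilon)\},
$$

where $\tilde P_j$ is a nonzero rational polynomial of degree below $2^L$. In particular, $\tilde P_j(x^*)\ne0$.

Choose $x_-<x^*<x_+$ so close to $x^*$ that no $\tilde P_j$ vanishes on $[x_-,x_+]$, that $y(x_-)$ is stably improper, and that $y(x_+)$ is stably proper. For small $\epsilon>0$, no $P_j$ vanishes on the segment

$$
\{y(x)+\epsilon v:x_-\le x\le x_+\},
$$

and its endpoints are still stably improper and stably proper, respectively. The rule gives the same answer near both endpoints. It is therefore wrong on a nonempty open set. ∎

### A.6 Proof of Theorem 5

We use two published results.

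- It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_l$ and $x_ix_j=1$ has a solution in $[1/2,2]^k$ (Abrahamsen et al., 2018, Theorem 7).
- Let an integer polynomial in $K$ variables have degree $d$ and coefficients of bit size at most $\ell$. If it is positive on the simplex $\{t\ge0,\ \sum_jt_j\le1\}$, its minimum there is at least $2^{-(\ell+1)d^{K+1}}d^{-(K+1)d^{K+1}}$ (Jeronimo and Perrucci, 2010, Theorem 1 and the simplified bound following it).

**Part 1.** Given an instance of the first problem, add variables $x_j',x_j''$ and the equations

$$
2x_j=1+2(x_j'-2)^2,\qquad x_j=2-(x_j''-2)^2,\qquad j=1,\dots,k.
$$

These enforce $x_j\in[1/2,2]$. Let $P$ be the sum of the squared differences between the two sides of all equations. It is an integer quartic in $K=3k$ variables. It has a zero in $[1/2,4]^K$ if the instance is solvable, and it is positive on $\mathbb R^K$ otherwise.

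Put $G(t)=P(5Kt)$, and let $\ell$ be the largest bit size of its coefficients. Let $L$ be the least integer with $2^L>(\ell+2K+3)4^{K+1}$. In the solvable case, $G$ has a zero with $t>0$ and $\sum_jt_j\le4/5$. In the other case, $G>2^{-2^L}$ on the simplex. Consider the bounded system

$$
\begin{gathered}
u_0=\tfrac12,\qquad u_l-u_{l-1}^2=0\quad(l=1,\dots,L),\qquad G(t)+v_1-u_L=0,\\
\sum_jt_j+v_2=1,\qquad \sum_jt_j+\sum_lu_l+v_1+v_2+v_3=4,
\end{gathered}
$$

with the constant term of $G$ moved to the right side. It can be constructed in polynomial time, and it forces $u_L=2^{-2^L}$.

In the solvable case, the zero of $G$ extends to a positive solution. This solution is regular, because the Jacobian with respect to $(u,v)$ is triangular with unit diagonal. In the other case there is no nonnegative solution, since it would give a point of the simplex with $G(t)\le2^{-2^L}$. Proposition 3 completes the reduction.

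**Part 2.** We reduce from 3-SAT. Represent the $j$th Boolean variable by $t_j$ and its negation by $\bar t_j$, and impose

$$
t_j+\bar t_j=1,\qquad t_j\bar t_j+v_j=\tfrac1{10}.
$$

For each clause, with literals represented by $\ell_1,\ell_2,\ell_3$, introduce a new variable $w$ and impose

$$
\ell_1+\ell_2+\ell_3-w=\tfrac12 .
$$

All coefficients are $\pm1$ and all exponents are zero or one, so the covariates lie in $\{-1,0,1\}$. Every equation has at most four terms. The perturbations in Lemma A.3 are therefore $O(\epsilon)$ with absolute constants, as are all error terms below.

If the formula is satisfiable, take $t_j=19/20$ for true variables and $t_j=1/20$ for false ones. Solve the perturbed equations successively for the $\bar t_j$, the $v_j$ and the clause variables. All values are at least $1/20-O(\epsilon)$, and the Jacobian in these variables is triangular with nonzero diagonal. For small $\epsilon$, every $y'$ with $|y'-y|_\infty\le\epsilon$ thus has a regular perfect fit and an improper posterior.

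Conversely, a positive solution of a perturbed system satisfies

$$
t_j+\bar t_j=1+O(\epsilon),\qquad t_j\bar t_j\le\tfrac1{10}+O(\epsilon).
$$

Since $\tfrac17\cdot\tfrac67>\tfrac1{10}$, this gives $\min(t_j,\bar t_j)<1/7$ for small $\epsilon$. Declare the smaller literal false. Every clause sum is at least $1/2-O(\epsilon)>3/7$, so every clause contains a true literal.

Hence there is an absolute $\epsilon_1\in(0,1/2)$ such that the open box of radius $\epsilon_1$ around $y$ consists of improper data for a satisfiable formula and misses $\mathcal D$ for an unsatisfiable one. In the second case the box, being open, also misses $\overline{\mathcal D}$. Lemma A.2 gives propriety throughout it.

**Part 3.** Take the data set from part 1 and repeat all its observations $R\dim\theta$ times. This leaves $p_1,p_2,q$ and $\dim\theta$ unchanged. The new sample size satisfies $n\ge R\dim\theta\ge R(p_1+p_2+q)$.

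In the solvable case, the perfect fit persists, and $m(y)=\infty$ by the case $n\ge\dim\theta$ of Lemma A.1. In the other case, the repeated data lie outside $\overline{\mathcal D}$. Otherwise, restricting an approximating sequence to the first copy would contradict Proposition 3. Conditions (b.1) and (b.2) still hold, so $m(y)<\infty$ by Lemma A.2. ∎
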